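# Optimal worst-case rates for penalty schemes under a growth condition: gradient versus cocoercive penalties. Applications to convex bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the best worst-case rate at which the inclusion $0\in Ax+Dx+N_M(x)$ can be solved in a separable infinite-dimensional Hilbert space. Here $A$ is maximally monotone, $D$ is cocoercive, and $M$ is accessible only through a cocoercive operator $B$ with zero set $M$. We assume known bounds on a solution and its multiplier, and that $B$ grows away from $M$ at least like a known gauge $\psi$. The latter is a uniform version of the usual condition on the Fitzpatrick function. After $n$ evaluations the optimal error is of order $\psi^{-1}(1/n)$, and of order $\psi^{-1}(1/n^2)$ if $B$ is a gradient. Both rates are attained by forward-backward penalty schemes, the second by an inertial one. The lower bounds hold for all randomized methods, already on linear programs. In particular, under a linear error bound the optimal rate is $n^{-1/2}$ for cocoercive penalties and $n^{-1}$ for gradient penalties. If $A+N_M$ is maximally monotone, an arbitrarily small loss in the rate also yields strong convergence of the iterates to the solution of least norm.

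**Keywords.** monotone inclusion, penalty scheme, inertial algorithm, Fitzpatrick function, oracle complexity, convex bilevel optimization

**AMS subject classification.** 47H05, 65K15, 90C25, 90C60

## 1 Introduction and preliminaries

### 1.1 Motivation and problem formulation

Since the work of Attouch and Czarnecki [2], penalization has become a standard way of treating variational inequalities whose feasible set is itself the solution set of another problem. Following [3], Boţ and Csetnek [9] considered the model

$$0\in Ax+Dx+N_M(x),\qquad M=\operatorname{Zer}B,\tag{1.1}$$

in a real Hilbert space $\mathcal H$, with $A$ maximally monotone and $D,B$ cocoercive. It covers convex bilevel programming, where $B=\nabla h$, and optimization over the fixed points of a nonexpansive map. The projection onto $M$ is not available. An iteration uses one resolvent of $A$ and one evaluation each of $D$ and $B$.

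Motivated by the acceleration that inertia brings in convex minimization, Boţ and Nguyen [10] added an inertial term to the scheme of [9]. They proved weak convergence of weighted averages under a summability condition on the Fitzpatrick function of $B$. Their ergodic estimate has order $1/(\lambda_1+\dots+\lambda_n)$, with square summable step sizes $\lambda_n$. It can therefore approach $n^{-1/2}$ but cannot pass it, just as without inertia. This leaves open whether inertia, or any other device, can accelerate the solution of (1.1).

Several upper bounds have been obtained since. When both levels are minimization problems, Nesterov's momentum does improve the rates [6, 12], and the rate $n^{-2/m}$ is known under a Hölderian error bound of order $m$ [12]. For monotone lower levels, rates are given in [7, 8, 22]. In particular, [7] treats monotone operators at both levels and proves last-iterate rates for the inner and the regularized residuals, together with weak convergence of averages. Strong convergence of an inertial penalty scheme with Tikhonov regularization is shown in [21], provided that the solution of least norm is interior to the domain of $A$. The lower bounds that we know of concern affine constraints [19], fixed point residuals [20], or bilevel minimization without a growth condition [26]. They do not settle the question for (1.1).

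We answer it under the growth condition $\langle Bx,x-w\rangle\geqslant\psi(\operatorname{dist}(x,M))$ for $w\in M$, where $\psi$ is a known gauge in the sense of Definition 1.1, and with known bounds on a solution and its multiplier. The optimal dimension-free errors after $n$ evaluations have the following orders.

| | general gauge $\psi$ | growth of order $m\geqslant2$ | linear error bound |
|---|---|---|---|
| $B$ cocoercive | $\psi^{-1}(n^{-1})$ | $n^{-1/m}$ | $n^{-1/2}$ |
| $B=\nabla h$ | $\psi^{-1}(n^{-2})$ | $n^{-2/m}$ | $n^{-1}$ |

Thus, for general cocoercive $B$, the barrier $n^{-1/2}$ belongs to the problem and no method removes it. This is so even when a point of $M$ can be found at a linear rate. If $B$ is a gradient, then inertia reduces the number of evaluations to its square root, and $A$ and $D$ need not derive from a potential.

Section 2 contains the upper bounds. A single-loop scheme attains the rates for a gap function (Theorem 2.8), and a restarted scheme attains them for a pointwise residual (Theorem 2.12). We use the averaging form of acceleration from [4, 23], which was carried over to variational inequalities in [13] and related to quadratic penalties in [16]. The restarts follow the recursive regularization of [1, 11, 15].

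Section 3 contains the main contribution, the matching lower bounds (Theorem 3.5). They use the classical principle of revealing one coordinate per query [17, 18], made stable against randomization as in [24]. The new ingredient is a penalty operator defined by a linear complementarity problem. One choice of its matrix gives the bound for gradients, and a triangular choice gives the larger bound for cocoercive operators. Section 4 treats bilevel programming and best approximation from fixed point sets.

### 1.2 Notations and preliminaries

We refer to [5] for the following notions and facts. We write $J_A=(\mathrm{Id}+A)^{-1}$ for the resolvent of $A$, $\operatorname{Zer}A$ for its set of zeros, and $[t]_+=\max\{t,0\}$. For a nonempty closed convex set $M$, the symbols $P_M$, $d_M$, $N_M$ and $\sigma_M$ stand for the projection, the distance function, the normal cone and the support function. One has

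$$\langle p,x-w\rangle\leqslant\|p\|\,d_M(x)\qquad\forall x\in\mathcal H,\ w\in M,\ p\in N_M(w).\tag{1.2}$$

An operator $F\colon\mathcal H\to\mathcal H$ is *$\mu$-cocoercive* if $\langle Fx-Fy,x-y\rangle\geqslant\mu\|Fx-Fy\|^2$ for all $x,y$. In that case $\mathrm{Id}-\lambda F$ is nonexpansive for $0\leqslant\lambda\leqslant2\mu$, and adding $F$ to a maximally monotone operator preserves maximality. Resolvents of maximally monotone operators and $\mathrm{Id}-P_M$ are $1$-cocoercive. By the Baillon–Haddad theorem, so is every $1$-Lipschitz gradient of a convex function. If $T$ is maximally monotone, then $\operatorname{Zer}T$ is closed and convex, and

$$z\in\operatorname{Zer}T\iff\langle v,z-w\rangle\leqslant0\ \text{ whenever }v\in Tw.\tag{1.3}$$

If $T$ is also strongly monotone, it has exactly one zero.

**Definition 1.1.** A *gauge* is a continuous function $\psi\colon[0,+\infty)\to[0,+\infty)$ such that $r\mapsto\psi(r)/r^2$ is nondecreasing on $(0,+\infty)$ and takes its values in $(0,1/8]$.

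The main examples are $\psi(r)=c\min\{r^m,r^2\}$ with $m\geqslant2$ and $0<c\leqslant1/8$. A gauge is an increasing bijection of $[0,+\infty)$. For $r,s\geqslant0$, $t\geqslant1$ and $\varrho>0$ the definition gives

$$\psi^{-1}(s)\geqslant\sqrt{8s},\qquad\psi^{-1}(ts)\leqslant\sqrt t\,\psi^{-1}(s),\qquad\frac{\psi(r)}{\psi(\varrho)}\geqslant\frac{r^2}{\varrho^2}-1.\tag{1.4}$$

Since $\psi(s)/s$ increases, $\Psi(r):=\int_0^r\psi(s)s^{-1}\,ds$ is convex and increasing, and

$$\psi(r/2)\leqslant\Psi(r)\leqslant\psi(r).\tag{1.5}$$

The next statement is the well-known lemma of [25], applied to positive parts.

**Lemma 1.2.** *Let $\gamma_n\in[0,1]$ with $\sum_n\gamma_n=+\infty$. If real sequences satisfy $E_{n+1}\leqslant(1-\gamma_n)E_n+\gamma_nc_n$ and $\limsup_nc_n\leqslant0$, then $\limsup_nE_n\leqslant0$.*

## 2 The general monotone inclusion problem

**Problem 2.1.** *Let $A\colon\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, let $D,B\colon\mathcal H\to\mathcal H$ be $1$-cocoercive, and let $M:=\operatorname{Zer}B\neq\varnothing$. Find $x$ with*
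$$0\in Ax+Dx+N_M(x).$$

**Hypotheses 2.2.** *For a given gauge $\psi$ we assume:*

$(\mathrm H_1)$ *there are $u\in M$ and $p\in N_M(u)$ with $-p\in Au+Du$, $\|u\|\leqslant1$ and $\|p\|\leqslant1$;*

$(\mathrm H_2)$ *$\langle Bx,x-w\rangle\geqslant\psi(d_M(x))$ for all $x\in\mathcal H$ and $w\in M$.*

We denote by $\mathcal P_1(\psi)$ the class of all such problems. The subclass in which $B=\nabla h$ for a convex function $h$ with $\min h=0$ is denoted by $\mathcal P_2(\psi)$. Throughout, $k\in\{1,2\}$ indicates the class, and

$$\varrho_n:=\psi^{-1}(n^{-k}).$$

**Remark 2.3.** (i) The constants equal to $1$ are a normalization. Let $D$ be $\eta$-cocoercive and $B$ be $\mu$-cocoercive, let $x_0$ be a starting point, and take positive numbers $R\geqslant\|u-x_0\|$ and $P\geqslant\max\{\|p\|,R/\eta\}$. The operators $P^{-1}A(x_0+R\,\cdot)$, $P^{-1}D(x_0+R\,\cdot)$ and $\mu R^{-1}B(x_0+R\,\cdot)$ then fit Problem 2.1 and $(\mathrm H_1)$.

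(ii) The condition in [9, 10] is expressed through the Fitzpatrick function $\varphi_B(w,p)=\sup_x\{\langle x,p\rangle-\langle Bx,x-w\rangle\}$. By (1.2), $(\mathrm H_2)$ implies

$$\sup_{w\in M}\varphi_B(w,p)-\sigma_M(p)\leqslant\psi^*(\|p\|)\qquad\forall p\in\operatorname{Ran}N_M,$$

where $\psi^*(s)=\sup_{r\geqslant0}\{rs-\psi(r)\}$. Conversely, this bound, used for $p\in\mathbb R_+(x-P_Mx)$, gives $\langle Bx,x-w\rangle\geqslant\psi^{**}(d_M(x))\geqslant\Psi(d_M(x))$. Hence it implies $(\mathrm H_2)$ with the gauge $\psi(\cdot/2)$. So $(\mathrm H_2)$ controls the same quantity as the condition in [9, 10], but uniformly in the direction of $p$.

(iii) A linear error bound $\|Bx\|\geqslant c\,d_M(x)$ gives $(\mathrm H_2)$ with $\psi(r)=\min\{c^2,1/8\}r^2$. If $B=\nabla h$ and $\min h=0$, then $h\geqslant\psi\circ d_M$ gives $(\mathrm H_2)$ by convexity.

We use two measures of accuracy. The first is built on the restricted gap function:

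$$\operatorname{Gap}(x):=\sup\{\langle v,x-w\rangle: w\in M,\ \|w\|\leqslant2,\ v\in Aw+Dw\},\qquad\operatorname{Err}(x):=d_M(x)+[\operatorname{Gap}(x)]_+.$$

The second is a pointwise residual:

$$\operatorname{Res}(x):=d_M(x)+(2+\|x\|)\inf\{\|v+q\|: v\in Ax+Dx,\ \sigma_M(q)\leqslant\langle q,x\rangle\}.$$

For $x\in M$ the condition on $q$ means $q\in N_M(x)$. If $v,q$ are as in the last formula, $w\in M$ and $v'\in Aw+Dw$, then $\langle v',x-w\rangle\leqslant\langle v,x-w\rangle\leqslant\langle v+q,x-w\rangle$. Therefore $\operatorname{Err}\leqslant\operatorname{Res}$.

Both algorithms below repeat one step. Given an anchor $a\in\mathcal H$ and parameters $\lambda,\theta\in(0,1]$ and $\beta,\varepsilon>0$, it maps $(x,z)$ to $(x^+,z^+)$ by

$$\begin{aligned}
y&:=x\ \text{ if }k=1,\qquad y:=(1-\theta)z+\theta x\ \text{ if }k=2,\\
x^+&:=J_{\frac{\lambda}{1+\lambda\varepsilon}A}\left(\frac{x-\lambda Dx-\lambda\beta By+\lambda\varepsilon a}{1+\lambda\varepsilon}\right),\\
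z^+&:=(1-\theta)z+\theta x^+.
\end{aligned}\tag{2.1}$$

It costs one resolvent of $A$ and one evaluation each of $D$ and $B$.

**Algorithm 2.4.** *For $n\geqslant0$ put $\theta_n:=8/(n+16)$ and $r_n:=\psi^{-1}(\theta_n^k)$. Choose $(\varepsilon_n)_{n\geqslant0}$ such that*

$(\mathrm C_1)$ *$\varepsilon_n\geqslant r_n$ for all $n\geqslant0$;*

$(\mathrm C_2)$ *$(\varepsilon_n)_{n\geqslant0}$ and $(\theta_n/\varepsilon_n)_{n\geqslant0}$ are nonincreasing.*

*Set $x_1:=z_1:=J_A(-D0)$. For $n\geqslant1$ obtain $(x_{n+1},z_{n+1})$ from $(x_n,z_n)$ by (2.1) with*
$$a=0,\qquad\theta=\theta_n,\qquad\varepsilon=\varepsilon_n,\qquad\lambda=\lambda_n:=\frac{\theta_n}{\varepsilon_n},\qquad\beta=\beta_n:=\frac{\varepsilon_n}{4\theta_n^k}.$$

By (1.4), $\lambda_n\leqslant1$ and the choice $\varepsilon_n=r_n$ is admissible. For $k=2$ and $n\geqslant2$ the penalty is evaluated at the inertial point

$$y_n=z_n+\frac{n+7}{n+16}\,(z_n-z_{n-1}).$$

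If moreover $\psi(r)=cr^2$ and $\varepsilon_n=r_n$, then the step size $\lambda_n=\sqrt c$ is constant and $\beta_n$ grows linearly. Unlike in [10], the product $\lambda_n\beta_n$ is then unbounded.

We begin with estimates for a single step.

**Lemma 2.5.** *Let $(x^+,z^+)$ be given by (2.1), and let $v\in Aw+Dw$. Then*

$$\left(\tfrac12+\lambda\varepsilon\right)\|x^+-w\|^2+\tfrac14\|x^+-x\|^2+\lambda\langle v+\beta By+\varepsilon(w-a),x^+-w\rangle\leqslant\tfrac12\|x-w\|^2.\tag{2.2}$$

*If $k=1$, then for every $w\in\mathcal H$*

$$\langle By-Bw,x^+-w\rangle\geqslant\tfrac12\langle Bx-Bw,x-w\rangle-\tfrac12\|x^+-x\|^2.\tag{2.3}$$

*If $k=2$, then for every $w\in\mathcal H$, with $h_w:=h-h(w)-\langle Bw,\cdot-w\rangle\geqslant0$,*

$$\theta\langle By-Bw,x^+-w\rangle\geqslant h_w(z^+)-(1-\theta)h_w(z)-\tfrac{\theta^2}2\|x^+-x\|^2.\tag{2.4}$$

*Proof.* By (2.1), $x-x^+-\lambda(Dx+\beta By+\varepsilon(x^+-a))\in\lambda Ax^+$. Comparing with $v-Dw\in Aw$ gives

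$$\langle x-x^+,x^+-w\rangle\geqslant\lambda\langle v+Dx-Dw+\beta By+\varepsilon(x^+-a),x^+-w\rangle.$$

The left-hand side equals $\frac12(\|x-w\|^2-\|x^+-w\|^2-\|x^+-x\|^2)$. Moreover,

$$\langle Dx-Dw,x^+-w\rangle\geqslant\|Dx-Dw\|^2+\langle Dx-Dw,x^+-x\rangle\geqslant-\tfrac14\|x^+-x\|^2.$$

Since $\lambda\leqslant1$, (2.2) follows. Inequality (2.3) follows from

$$\tfrac12\langle Bx-Bw,x-w\rangle+\langle Bx-Bw,x^+-x\rangle\geqslant\tfrac12\|Bx-Bw\|^2+\langle Bx-Bw,x^+-x\rangle\geqslant-\tfrac12\|x^+-x\|^2.$$

For (2.4), let $l$ be the affine minorant of $h_w$ that is exact at $y$. Its slope is $By-Bw$. As $z^+-y=\theta(x^+-x)$, the descent lemma gives

$$h_w(z^+)-\tfrac{\theta^2}2\|x^+-x\|^2\leqslant l(z^+)=(1-\theta)l(z)+\theta l(w)+\theta\langle By-Bw,x^+-w\rangle.$$

It remains to use $l(z)\leqslant h_w(z)$ and $l(w)\leqslant h_w(w)=0$. □

The next lemma allows us to treat the two classes together. They differ only in the exponent of $\theta$.

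**Lemma 2.6.** *For each problem in $\mathcal P_k(\psi)$ there is a function $\Phi$ with $\frac12\psi(d_M/4)\leqslant\Phi\leqslant\frac12d_M^2$ such that every step (2.1) satisfies*

$$\theta\langle By,x^+-w\rangle\geqslant\Phi(z^+)-(1-\theta)\Phi(z)-\theta^k\|x^+-x\|^2\qquad\forall w\in M.\tag{2.5}$$

*Proof.* For $k=2$ take $\Phi:=h$. Then (2.5) follows from (2.4), and $h\leqslant\frac12d_M^2$ by the descent lemma. Integrating $(\mathrm H_2)$ along the segment from $P_Mx$ to $x$ gives

$$h(x)\geqslant\int_0^1\frac{\psi(s\,d_M(x))}{s}\,ds=\Psi(d_M(x))\geqslant\psi(d_M(x)/2).\tag{2.6}$$

For $k=1$ take the convex function $\Phi:=\frac12\Psi(d_M/2)$. Its bounds follow from (1.5). Since $d_M(x^+)/2\leqslant\max\{d_M(x),\|x^+-x\|\}$, we have $\Phi(x^+)\leqslant\frac12\psi(d_M(x))+\frac12\|x^+-x\|^2$. Hence (2.3) and $(\mathrm H_2)$ give

$$\langle Bx,x^+-w\rangle\geqslant\Phi(x^+)-\|x^+-x\|^2.$$

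We multiply by $\theta$ and use $\theta\Phi(x^+)\geqslant\Phi(z^+)-(1-\theta)\Phi(z)$. □

For the iterates of Algorithm 2.4, a point $w\in M$ and $v\in Aw+Dw$, we set for $n\geqslant1$

$$\phi_n:=\frac{\Phi(z_n)}{4\theta_{n-1}^k},\qquad\ell_n:=\frac{\langle v,z_n-w\rangle}{\varepsilon_{n-1}},\qquad\chi_n:=\langle w,z_n-w\rangle,$$

$$E_n:=\left(\tfrac12+\theta_{n-1}\right)\|x_n-w\|^2+\phi_n+\ell_n+\chi_n.$$

As $\theta_{n-1}^k=\psi(r_{n-1})$, Lemma 2.6 and (1.4) give $8\phi_n\geqslant d_M(z_n)^2/(16r_{n-1}^2)-1$. Thus

$$d_M(z_n)\leqslant r_{n-1}\left(4+12\sqrt{\phi_n}\right).\tag{2.7}$$

**Proposition 2.7.** *Let Algorithm 2.4 be applied to a problem in $\mathcal P_k(\psi)$. Then for all $n\geqslant1$*

$$E_{n+1}\leqslant(1-\theta_n)E_n+\tfrac{\theta_n}4\left(\phi_n+[\ell_n]_+\right).\tag{2.8}$$

*Suppose in addition that $-v\in N_M(w)$, and put $\pi_n:=\|v\|r_{n-1}/\varepsilon_{n-1}$ and $\delta_n:=4\pi_n+72\pi_n^2$. Then*

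$$\|x_n-w\|^2+\phi_n+[\ell_n]_+\leqslant2(E_n-\chi_n+\delta_n),\tag{2.9}$$

$$E_{n+1}\leqslant\left(1-\tfrac{\theta_n}2\right)E_n+\tfrac{\theta_n}2(\delta_n-\chi_n).\tag{2.10}$$

*Proof.* We insert (2.5) into (2.2). Since $\lambda_n\beta_n/\theta_n=1/(4\theta_n^k)$, the terms containing $\|x_{n+1}-x_n\|^2$ cancel. Using $\theta_n(x_{n+1}-w)=(z_{n+1}-w)-(1-\theta_n)(z_n-w)$, we obtain

$$E_{n+1}\leqslant\tfrac12\|x_n-w\|^2+(1-\theta_n)\left(\frac{\theta_{n-1}^k}{\theta_n^k}\phi_n+\frac{\varepsilon_{n-1}}{\varepsilon_n}\ell_n+\chi_n\right).$$

We have $\frac12\leqslant(1-\theta_n)(\frac12+\theta_{n-1})$, because $\theta_n\leqslant\theta_{n-1}\leqslant\frac12$. By $(\mathrm C_2)$, both quotients lie between $1$ and $\theta_{n-1}^2/\theta_n^2$. With $j:=n+16$,

$$(1-\theta_n)\left(\frac{\theta_{n-1}^2}{\theta_n^2}-1\right)=\frac{(j-8)(2j-1)}{j(j-1)^2}\leqslant\frac2j=\frac{\theta_n}4.$$

This proves (2.8). If $-v\in N_M(w)$, then (1.2) and (2.7) give

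$$[-\ell_n]_+\leqslant\pi_n\left(4+12\sqrt{\phi_n}\right)\leqslant\delta_n+\tfrac12\phi_n.$$

This yields (2.9). Substituting (2.9) into (2.8) yields (2.10). □

**Theorem 2.8.** *Let Algorithm 2.4 be applied to a problem in $\mathcal P_k(\psi)$.*

(i) *There is an absolute constant $C$ such that $d_M(z_n)\leqslant C\varrho_n$ and $\operatorname{Gap}(z_n)\leqslant C\varepsilon_n$ for all $n\geqslant1$. For $\varepsilon_n=r_n$ this gives $\operatorname{Err}(z_n)\leqslant9C\varrho_n$.*

(ii) *If $A+N_M$ is maximally monotone, $\varepsilon_n\to0$ and $r_n/\varepsilon_n\to0$, then $(x_n)_{n\geqslant1}$ and $(z_n)_{n\geqslant1}$ converge strongly to the solution of least norm.*

*Proof.* (i) Let $(u,p)$ be as in $(\mathrm H_1)$. Since $u=J_A(u-Du-p)$, we have $\|x_1-u\|\leqslant\|u\|+\|p\|\leqslant2$. Hence $\|x_1\|\leqslant3$ and $\phi_1\leqslant2$. The vector $Dx_1-D0-x_1$ lies in $Ax_1+Dx_1$ and has norm at most $3$. By monotonicity and $\varepsilon_0\geqslant1$, it follows that $\ell_1\leqslant3(3+\|w\|)$. So $E_1$ has an upper bound depending only on $\|w\|$.

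First take $(w,v)=(u,-p)$, so that $\delta_n\leqslant76$. Fix $n$ and let $\xi:=\max_{j\leqslant n}\|x_j-u\|$. Each $z_j$ is a convex combination of $x_1,\dots,x_j$, so $|\chi_j|\leqslant\xi$ for $j\leqslant n$. By (2.10) and induction, $E_j\leqslant\max\{E_1,76\}+\xi$ for $j\leqslant n$. Now (2.9) gives

$$\|x_j-u\|^2+\phi_j\leqslant C_0+4\xi\qquad\forall j\leqslant n$$

with an absolute constant $C_0$. In particular, $\xi^2\leqslant C_0+4\xi$. Hence $\|x_n\|$, $\|z_n\|$ and $\phi_n$ are bounded by an absolute constant. By (1.4), $r_n\leqslant r_{n-1}\leqslant8\varrho_n$, so (2.7) gives the estimate for $d_M(z_n)$.

Next take any $w\in M$ with $\|w\|\leqslant R$ and any $v\in Aw+Dw$. There is $C_R>0$, depending only on $R$, such that $E_1\leqslant C_R$ and $\phi_n+|\chi_n|\leqslant C_R$ for all $n$. Since $[\ell_n]_+\leqslant[E_n]_++|\chi_n|$, inequality (2.8) gives

$$E_{n+1}\leqslant(1-\theta_n)E_n+\tfrac{\theta_n}4\left([E_n]_++C_R\right).$$

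By induction $E_n\leqslant C_R$, and so $\ell_n\leqslant2C_R$. As $\varepsilon_{n-1}\leqslant2\varepsilon_n$, we get

$$\langle v,z_n-w\rangle\leqslant4C_R\,\varepsilon_n.\tag{2.11}$$

The case $R=2$ is the estimate for the gap.

(ii) Let $\bar z$ be a weak cluster point of the bounded sequence $(z_n)_{n\geqslant1}$. By (i), $\bar z\in M$. By (2.11), $\langle v+q,\bar z-w\rangle\leqslant0$ whenever $v\in Aw+Dw$ and $q\in N_M(w)$. The operator $A+D+N_M$ is maximally monotone, so $\bar z$ is a solution by (1.3).

Now let $w$ be the solution of least norm, and choose $v\in Aw+Dw$ with $-v\in N_M(w)$. Every solution $\bar z$ satisfies $\langle w,\bar z-w\rangle\geqslant0$, whence $\liminf_n\chi_n\geqslant0$. Also $\delta_n\to0$. Lemma 1.2 and (2.10) give $\limsup_nE_n\leqslant0$, and then (2.9) gives $x_n\to w$. Finally, Lemma 1.2 applied to $\|z_{n+1}-w\|\leqslant(1-\theta_n)\|z_n-w\|+\theta_n\|x_{n+1}-w\|$ gives $z_n\to w$. □

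**Remark 2.9.** The loss required in (ii) is arbitrarily small. Let $(\bar\omega_n)_{n\geqslant0}$ be nondecreasing and unbounded, with $\bar\omega_0\geqslant1$. Put $\omega_0:=1$ and $\omega_n:=\min\{\bar\omega_n,\omega_{n-1}\sqrt{r_{n-1}/r_n}\}$. Then $(\omega_n)_{n\geqslant0}$ is nondecreasing and unbounded, and $\varepsilon_n:=\omega_nr_n\leqslant\bar\omega_nr_n$ satisfies $(\mathrm C_1)$, $(\mathrm C_2)$ and the two limit conditions in (ii). We do not claim convergence of the iterates for $\varepsilon_n=r_n$.

To obtain the rate $\varrho_n$ for the pointwise residual, we fix the penalty parameter and move the anchor.

**Algorithm 2.10.** *Let $n$ satisfy $\varrho:=\varrho_n\leqslant1$. Put $\beta:=\varrho n^k$, $I:=\lceil\log_2n\rceil$ and $a_0:=\bar x_0:=0$. For $i=0,\dots,I$ do the following.*

(a) *Set $N:=\lceil16n2^{-i/2}\rceil$. For $1\leqslant j\leqslant N$, set $\lambda_j:=1/(2\beta)$ if $k=1$ and $\lambda_j:=j/\max\{4\beta,N\}$ if $k=2$. Let $\tau_j:=\lambda_1+\dots+\lambda_j$.*

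(b) *Starting from $x_1=z_1=\bar x_i$, perform $N$ steps (2.1) with $a=a_i$, $\varepsilon=2^i\varrho$, $\lambda=\lambda_j$ and $\theta=\lambda_j/\tau_j$.*

(c) *Set $\bar x_{i+1}:=z_{N+1}$ and $a_{i+1}:=\frac12(a_i+\bar x_{i+1})$.*

*With $\gamma:=1/(2\beta)$, return $\widehat x:=J_{\gamma A}(\bar x_{I+1}-\gamma(D+\beta B)\bar x_{I+1})$.*

By (1.4), $\beta\geqslant8/\varrho\geqslant8$, so all step sizes are at most $1$. The total number of steps is at most $16n/(1-2^{-1/2})+I+2\leqslant60n$. We write

$$T:=A+D+\beta B,\qquad T_i:=T+2^i\varrho\,(\mathrm{Id}-a_i),$$

and denote by $w_i$ the unique zero of $T_i$.

**Lemma 2.11.** *For $0\leqslant i\leqslant I$ one has $\|\bar x_{i+1}-w_i\|\leqslant\frac14\|\bar x_i-w_i\|$.*

*Proof.* Write $w:=w_i$ and $\varepsilon:=2^i\varrho$. With $v:=-\beta Bw-\varepsilon(w-a_i)\in Aw+Dw$, inequality (2.2) reads

$$\left(\tfrac12+\lambda_j\varepsilon\right)\|x_{j+1}-w\|^2+Q_j\leqslant\tfrac12\|x_j-w\|^2,$$

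where $Q_j:=\frac14\|x_{j+1}-x_j\|^2+\lambda_j\beta\langle By_j-Bw,x_{j+1}-w\rangle$.

If $k=1$, then $Q_j\geqslant0$ by (2.3). If $k=2$, then $\theta=2/(j+1)$ and $\lambda_j\beta\theta\leqslant\frac12$. With $\tau_0:=0$, inequality (2.4) therefore gives

$$Q_j\geqslant\beta\tau_jh_w(z_{j+1})-\beta\tau_{j-1}h_w(z_j).$$

In both cases $\sum_{j=1}^NQ_j\geqslant0$. Since $z_{N+1}=\tau_N^{-1}\sum_{j=1}^N\lambda_jx_{j+1}$, summation and convexity yield

$$2\varepsilon\tau_N\|z_{N+1}-w\|^2\leqslant\|x_1-w\|^2.$$

It remains to check that $\varepsilon\tau_N\geqslant8$. For $k=1$ we have $\varepsilon\tau_N=2^iN/(2n)\geqslant8$. For $k=2$ we have $n\varrho\geqslant1$, and thus $\varepsilon\tau_N\geqslant\min\{\varepsilon N^2/(8\beta),\varepsilon N/2\}\geqslant\min\{32,8n\varrho\}\geqslant8$. □

**Theorem 2.12.** *Let $\varrho_n\leqslant1$. For every problem in $\mathcal P_k(\psi)$, Algorithm 2.10 uses at most $60n$ resolvents of $A$ and at most $60n$ evaluations of each of $D$ and $B$, and its output satisfies*
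$$\operatorname{Res}(\widehat x)\leqslant36\,\varrho_n.$$

*Proof.* Let $\zeta\in Tx$. By $(\mathrm H_1)$ and monotonicity, $\langle\zeta-\beta Bx+p,x-u\rangle\geqslant0$. Hence $\beta\psi(d_M(x))\leqslant\langle\zeta,x-u\rangle+d_M(x)$ by $(\mathrm H_2)$ and (1.2). As $\beta=\varrho/\psi(\varrho)$, it follows from (1.4) that

$$\sigma^2-\sigma-1\leqslant\varrho^{-1}\langle\zeta,x-u\rangle,\qquad\text{where }\sigma:=d_M(x)/\varrho.\tag{2.12}$$

For $x=w_0$ and $\zeta=-\varrho w_0$ this gives $\|w_0\|^2-\|w_0\|\leqslant5/4$, so $\|w_0\|\leqslant2$.

For $i\geqslant1$ we have $T_i=T_{i-1}+2^{i-1}\varrho(\mathrm{Id}-\bar x_i)$. Thus $w_i$ is the image of $\bar x_i$ under a resolvent of $T_{i-1}$, and this resolvent fixes $w_{i-1}$. Its cocoercivity gives

$$\|w_i-w_{i-1}\|^2+\|w_i-\bar x_i\|^2\leqslant\|\bar x_i-w_{i-1}\|^2.$$

By Lemma 2.11 and induction, both $\|w_i-w_{i-1}\|$ and $\|w_i-\bar x_i\|$ are at most $2\cdot4^{-i}$. In particular,

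$$\|w_I\|\leqslant\tfrac83,\qquad\|\bar x_{I+1}-w_I\|\leqslant\tfrac12\,4^{-I}\leqslant\tfrac12n^{-k}=\gamma\varrho.$$

The vectors $\zeta_i:=2^i\varrho(a_i-w_i)\in Tw_i$ satisfy $\|\zeta_0\|\leqslant2\varrho$ and

$$\|\zeta_i-\zeta_{i-1}\|=2^{i-1}\varrho\,\|(\bar x_i-w_i)+(w_{i-1}-w_i)\|\leqslant2^{1-i}\varrho.$$

Hence $\|\zeta_I\|\leqslant4\varrho$.

The operator $D+\beta B$ is $(1+\beta)^{-1}$-cocoercive, so $U:=\mathrm{Id}-\gamma(D+\beta B)$ is nonexpansive. We have $\widehat x=J_{\gamma A}(U\bar x_{I+1})$ and $w_I=J_{\gamma A}(Uw_I+\gamma\zeta_I)$. Therefore

$$\|\widehat x-w_I\|\leqslant5\gamma\varrho,\qquad\|\widehat x-\bar x_{I+1}\|\leqslant6\gamma\varrho,\qquad\|\widehat x\|\leqslant\tfrac83+\tfrac5{16}\leqslant3.$$

The vector $\zeta:=\gamma^{-1}(U\bar x_{I+1}-U\widehat x)$ belongs to $T\widehat x$, and $\|\zeta\|\leqslant6\varrho$. Now (2.12) gives $\sigma^2-\sigma-1\leqslant24$, so $d_M(\widehat x)\leqslant6\varrho$. Finally, $q:=\beta B\widehat x$ satisfies $\sigma_M(q)\leqslant\langle q,\widehat x\rangle$, and $\zeta-q\in A\widehat x+D\widehat x$. Thus $\operatorname{Res}(\widehat x)\leqslant6\varrho+5\cdot6\varrho$. □

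## 3 Lower complexity bounds

In this section $\mathcal H$ is separable and infinite-dimensional. We fix a unit vector $e_0$ and take $A=0$ and $D\equiv e_0$. Problem 2.1 then asks for a minimizer of $\langle e_0,\cdot\rangle$ over $M$, and only $B$ is unknown.

**Definition 3.1.** A *method with $n$ queries* produces points $q_1,\dots,q_{n+1}\in\mathcal H$. Each $q_j$ is a measurable function of a random seed and of the answers at $q_1,\dots,q_{j-1}$. The answer at $q$ is $Bq$, together with $h(q)$ if $k=2$. The output is $q_{n+1}$.

No restriction is placed on memory, on computation or on the location of the queries.

Fix a gauge $\psi$, an index $k\in\{1,2\}$ and an integer $n$ with $\varrho_n\leqslant1$. Put

$$N:=2n,\qquad b:=N^{-1/2},\qquad b_i:=b\left(1-\frac i{2N}\right),\qquad r:=\frac14\psi^{-1}\left(\frac1{2N^k}\right),\qquad s:=\frac br.$$

By (1.4),

$$\frac{\varrho_n}{12}\leqslant r\leqslant\frac14,\qquad s^2\leqslant4N^{k-1}.\tag{3.1}$$

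Define an $N\times N$ matrix $K$ by

$$K_{ij}:=\begin{cases}2,&j\leqslant i\\1,&j>i\end{cases}\quad\text{if }k=1,\qquad\qquad K_{ij}:=N+\min\{i,j\}\quad\text{if }k=2.$$

In both cases

$$0\leqslant K_{ij}\leqslant2N^{k-1},\qquad K_{il}=K_{jl}\ \text{ whenever }l\leqslant j\leqslant i,\tag{3.2}$$

and

$$\langle\nu,K\nu\rangle\geqslant\tfrac14\|\nu\|^2+N^{k-1}\Big(\sum_i\nu_i\Big)^2\qquad\forall\nu\in\mathbb R^N.\tag{3.3}$$

Indeed, for $k=1$ the left-hand side of (3.3) equals $\frac12\|\nu\|^2+\frac32(\sum_i\nu_i)^2$. For $k=2$ it equals $\sum_lS_l^2+N(\sum_i\nu_i)^2$, where $S_l:=\sum_{i\geqslant l}\nu_i$. Since $\nu_l=S_l-S_{l+1}$, we have $\|\nu\|^2\leqslant4\sum_lS_l^2$.

Let $e_0,e_1,\dots,e_N$ be orthonormal. The vectors $e_1,\dots,e_N$ will be chosen later. For $1\leqslant i\leqslant N$ set $G_i(x):=b_i-\langle e_i+se_0,x\rangle$, and consider the polyhedra

$$\begin{aligned}
M&:=\{x:\langle e_0,x\rangle\geqslant0,\ \langle e_i+se_0,x\rangle\geqslant b_i\text{ for }1\leqslant i\leqslant N\},\\
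M'&:=\{x:\langle e_0,x\rangle\geqslant0,\ \langle e_i+se_0,x\rangle\geqslant-b\text{ for }1\leqslant i\leqslant N\}.
\end{aligned}$$

They satisfy

$$M'+2re_0\subset M\subset M'.\tag{3.4}$$

By (3.3), $K$ is strongly monotone. Hence for each $x$ there is a unique $\nu=\nu(x)$ with $G(x)\in K\nu+N_{\mathbb R_+^N}(\nu)$, that is,

$$\nu\geqslant0,\qquad K\nu\geqslant G(x),\qquad\langle\nu,K\nu-G(x)\rangle=0.\tag{3.5}$$

We define

$$B_0x:=-\sum_{i=1}^N\nu_i(x)\,(e_i+se_0),\qquad B:=\tfrac18B_0+\tfrac12(\mathrm{Id}-P_{M'}).\tag{3.6}$$

The first term provides the required growth near $M$, and the second provides it far from $M$.

**Lemma 3.2.** *One has $\operatorname{Zer}B=M$, and the resulting problem belongs to $\mathcal P_k(\psi)$. The point $u:=\sum_{i=1}^Nb_ie_i$ is a solution, and $\min_M\langle e_0,\cdot\rangle=0$.*

*Proof.* Let $x,x'\in\mathcal H$ and $\Delta:=\nu(x)-\nu(x')$. By monotonicity of $N_{\mathbb R_+^N}$, (3.3) and (3.1),

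$$\begin{aligned}
\langle B_0x-B_0x',x-x'\rangle&=\langle\Delta,G(x)-G(x')\rangle\geqslant\langle\Delta,K\Delta\rangle\\
&\geqslant\tfrac14\Big(\|\Delta\|^2+s^2\big(\textstyle\sum_i\Delta_i\big)^2\Big)=\tfrac14\|B_0x-B_0x'\|^2.
\end{aligned}\tag{3.7}$$

So $B$ is the mean of the $1$-cocoercive operators $\frac14B_0$ and $\mathrm{Id}-P_{M'}$, and is itself $1$-cocoercive. For $w\in M$ we have $\nu(w)=0$ and $w\in M'$, hence $Bw=0$.

We now verify $(\mathrm H_2)$, which also shows that $B$ has no other zeros. Fix $x\in\mathcal H$ and $w\in M$, and put $d:=d_M(x)$ and $\Gamma:=[\max_iG_i(x)]_+$. By (3.5) and (3.2), $\Gamma\leqslant2N^{k-1}\sum_i\nu_i(x)$. From (3.7) with $x'=w$ and from (3.3), we get $\langle B_0x,x-w\rangle\geqslant\Gamma^2/(4N^{k-1})$. Hence

$$\langle Bx,x-w\rangle\geqslant\frac{\Gamma^2}{32N^{k-1}}+\frac12d_{M'}(x)^2.\tag{3.8}$$

If $d_{M'}(x)\geqslant d/2$, then the right-hand side is at least $d^2/8\geqslant\psi(d)$.

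Suppose that $d_{M'}(x)<d/2$. By (3.4), $d\leqslant d_{M'}(x)+2r$, so $d<4r$. The point $x+te_0$ lies in $M$ for $t:=\max\{\Gamma/s,-\langle e_0,x\rangle\}$, so $d\leqslant t$. Since $-\langle e_0,x\rangle\leqslant d_{M'}(x)<d$, this forces $\Gamma\geqslant sd$. Then (3.8) gives

$$\langle Bx,x-w\rangle\geqslant\frac{d^2}{32N^kr^2}=\frac{\psi(4r)}{(4r)^2}\,d^2\geqslant\psi(d).$$

This proves $(\mathrm H_2)$. Further, $u\in M$, $\|u\|\leqslant1$ and $\langle e_0,u\rangle=0$. Therefore $p:=-e_0\in N_M(u)$, and $(\mathrm H_1)$ holds.

Finally, let $k=2$. Then $K$ is symmetric, and (3.5) is the optimality condition for

$$h_0(x):=\max_{\nu\geqslant0}\left\{\langle\nu,G(x)\rangle-\tfrac12\langle\nu,K\nu\rangle\right\}=\tfrac12\langle\nu(x),K\nu(x)\rangle.$$

The function $h_0$ is convex and $B_0$ is a continuous selection of its subdifferential, so $B_0=\nabla h_0$. Thus $B=\nabla h$ with $h:=\frac18h_0+\frac14d_{M'}^2$, and $\min h=0$. □

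For $1\leqslant j\leqslant N$, define $B^{(j)}$, and $h^{(j)}$ if $k=2$, by the same formulas and with the same numbers $N,b,b_i,s$, but using only the indices $i\leqslant j$ and the leading $j\times j$ block of $K$. These objects do not depend on $e_{j+1},\dots,e_N$. Put $\delta:=b/(4N)$.

**Lemma 3.3.** *Let $1\leqslant j\leqslant N$. If $|\langle e_i,x\rangle|\leqslant\delta$ for $j\leqslant i\leqslant N$, then $Bx=B^{(j)}x$. For $k=2$ one also has $h(x)=h^{(j)}(x)$.*

*Proof.* For $i>j$ we have $G_i(x)-G_j(x)\leqslant b_i-b_j+2\delta\leqslant0$. Let $\nu$ solve the complementarity problem truncated to the first $j$ indices, and extend it by zeros. By (3.2),

$$(K\nu)_i=(K\nu)_j\geqslant G_j(x)\geqslant G_i(x)\qquad\forall i>j.$$

So $\nu$ solves (3.5), and $\nu=\nu(x)$.

Let $x'$ be the projection of $x$ onto the truncated version of $M'$, which contains $M'$. Then $x'-x\in\operatorname{span}\{e_0,\dots,e_j\}$ and $\langle e_0,x'\rangle\geqslant0$. For $i>j$ this gives $\langle e_i+se_0,x'\rangle\geqslant-\delta\geqslant-b$. Hence $x'\in M'$, and so $x'=P_{M'}x$. Both assertions follow. □

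**Proposition 3.4.** *For every method with $n$ queries and every $\kappa\in(0,1)$, the vectors $e_1,\dots,e_N$ can be chosen so that, when the method is run on (3.6), with probability at least $1-\kappa$*

$$|\langle e_i,q_{n+1}\rangle|\leqslant\delta\qquad\text{for }n<i\leqslant2n.\tag{3.9}$$

*Proof.* Fix an orthonormal sequence $(f_l)_{l\geqslant1}$ orthogonal to $e_0$. For any random vector $q$, Bessel's inequality gives $\langle f_l,q\rangle\to0$ pointwise, and hence in probability.

Consider the auxiliary run $\tilde q_1,\dots,\tilde q_{n+1}$ in which the $j$-th query is answered by $B^{(j)}$, and by $h^{(j)}$ if $k=2$. The random vector $\tilde q_j$ is defined as soon as $e_1,\dots,e_{j-1}$ are known. For $i=1,\dots,N$ in turn, we can therefore choose $e_i$ among the unused $f_l$ so that

$$\mathbb P\left(|\langle e_i,\tilde q_j\rangle|>\delta\ \text{ for some }j\leqslant\min\{i,n+1\}\right)\leqslant\kappa/N.$$

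With probability at least $1-\kappa$, none of these $N$ events occurs. In that case Lemma 3.3 shows that every answer in the auxiliary run is the true answer. By induction, $q_j=\tilde q_j$ for all $j\leqslant n+1$, and (3.9) follows. □

We can now prove the main result.

**Theorem 3.5.** *Let $\mathcal H$ be separable and infinite-dimensional, let $\psi$ be a gauge, let $k\in\{1,2\}$, and suppose that $\varrho_n=\psi^{-1}(n^{-k})\leqslant1$. For every method with $n$ queries and every $\kappa\in(0,1)$, there is a problem in $\mathcal P_k(\psi)$ with $A=0$, $D\equiv e_0$, $M$ polyhedral and $\min_M\langle e_0,\cdot\rangle=0$, on which the output $x$ satisfies*

$$\operatorname{Res}(x)\geqslant\operatorname{Err}(x)\geqslant[\langle e_0,x\rangle]_++d_M(x)\geqslant\frac{\varrho_n}{96}$$

*with probability at least $1-\kappa$.*

*Proof.* Take the problem given by Lemma 3.2 and Proposition 3.4. The second inequality follows by taking $w=u$ in the definition of the gap.

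For the third, let $x$ satisfy (3.9), and put $w:=P_Mx$ and $d:=d_M(x)$. Among the $n$ indices $i>n$ there is one with $|\langle e_i,w-x\rangle|\leqslant d/\sqrt n=\sqrt2\,bd$. For this index, $w\in M$ gives

$$s\langle e_0,w\rangle\geqslant b_i-\delta-\sqrt2\,bd\geqslant\frac b4-\sqrt2\,bd.$$

Since $s=b/r$ and $r\leqslant\frac14$, we obtain $\langle e_0,w\rangle\geqslant r/4-d$. Hence $\langle e_0,x\rangle+2d\geqslant r/4$. By (3.1), $[\langle e_0,x\rangle]_++d\geqslant r/8\geqslant\varrho_n/96$. □

By (1.4), $\varrho_n\leqslant60\varrho_{60n}$. Theorems 2.12 and 3.5 therefore show that the optimal worst-case error on $\mathcal P_k(\psi)$ is $\psi^{-1}(n^{-k})$ up to absolute constants, for both measures of accuracy and all sufficiently large $n$.

**Remark 3.6.** (i) As usual for worst-case bounds, the hard problem depends on $n$ and on the method. Against a deterministic method one can take $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to the queries already defined. Then $\dim\mathcal H\geqslant3n+2$ suffices.

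(ii) For quadratic $\psi$, the scheme of [10] does not attain the optimal rate on $\mathcal P_2(\psi)$. Let $\tau_n$ be the sum of its first $n$ step sizes, and suppose that $\tau_n\geqslant1$. On $\mathbb R$ take $B=0$, $A=N_{[-1,1]}$ and $D\equiv1/(3\tau_n)$, and start at rest at the origin. With inertial parameters below $1/3$, the first $n$ iterates stay in $[-\frac12,0]$. On this interval the gap is at least $1/(6\tau_n)$, and square summability forces $\tau_n=o(\sqrt n)$.

## 4 Applications to convex bilevel programming

**Problem 4.1.** *Let $f\colon\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g,h\colon\mathcal H\to\mathbb R$ be convex with $1$-Lipschitz gradients, with $\min h=0$ and $M:=\arg\min h$. Minimize $f+g$ over $M$.*

**Hypotheses 4.2.** *Condition $(\mathrm H_1)$ holds for $A=\partial f$ and $D=\nabla g$, and $h\geqslant c\min\{d_M^m,d_M^2\}$ for given $m\geqslant2$ and $0<c\leqslant2^{-m-3}$.*

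We denote the optimal value by $(f+g)_*$ and put

$$\mathcal E(x):=\max\{|(f+g)(x)-(f+g)_*|,\ d_M(x)\}.$$

The next result shows that the exponent $2/m$ attained in [12] cannot be improved on this class.

**Theorem 4.3.** *Let $cn^2\geqslant1$.*

(i) *Under Hypotheses 4.2, Algorithm 2.10 with $k=2$ and $\psi(r)=c\min\{r^m,r^2\}$ gives $\mathcal E(\widehat x)\leqslant36(cn^2)^{-1/m}$ in at most $60n$ steps.*

(ii) *Let $\mathcal H$ be separable and infinite-dimensional, and let $\kappa\in(0,1)$. For every method with $n$ queries there is a problem satisfying Hypotheses 4.2, with $f=0$ and $g=\langle e_0,\cdot\rangle$, on which the output $x$ satisfies $\mathcal E(x)\geqslant(cn^2)^{-1/m}/384$ with probability at least $1-\kappa$.*

*Proof.* (i) By Remark 2.3(iii), the problem lies in $\mathcal P_2(\psi)$, and $\varrho_n=(cn^2)^{-1/m}\leqslant1$. Let $v,q$ be as in the definition of $\operatorname{Res}(\widehat x)$. By convexity and (1.2),

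$$-d_M(\widehat x)\leqslant\langle-p,\widehat x-u\rangle\leqslant(f+g)(\widehat x)-(f+g)_*\leqslant\langle v+q,\widehat x-u\rangle.$$

So $\mathcal E(\widehat x)\leqslant\operatorname{Res}(\widehat x)$, and Theorem 2.12 applies.

(ii) Apply Theorem 3.5 with $k=2$ and the gauge $2^m\psi$, whose rate is $\frac12(cn^2)^{-1/m}$. By (2.6), the resulting function satisfies $h\geqslant2^m\psi(d_M/2)\geqslant\psi(d_M)$. It remains to note that $2\mathcal E(x)\geqslant[\langle e_0,x\rangle]_++d_M(x)$. □

We close with the simplest strongly convex upper level, the projection of a point $x_0$ onto the fixed point set of $\mathrm{Id}-B$. Under $(\mathrm H_2)$ with $\psi(r)=r^2/8$, cocoercivity gives

$$\|x-Bx-w\|^2\leqslant\|x-w\|^2-\langle Bx,x-w\rangle\leqslant\|x-w\|^2-\tfrac18d_M(x)^2\qquad\forall w\in M.\tag{4.1}$$

Thus the iterates of $\mathrm{Id}-B$ approach $M$ at a linear rate. Finding the nearest point of $M$ is much harder, and Halpern's iteration [14] is optimal for this task up to a constant factor.

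**Theorem 4.4.** *Consider the $1$-cocoercive operators $B$ with $M=\operatorname{Zer}B\neq\varnothing$ that satisfy $(\mathrm H_2)$ with $\psi(r)=r^2/8$.*

(i) *For every such $B$ and every $x_0$, the sequence $x_{j+1}:=\frac1{j+2}x_0+\frac{j+1}{j+2}(x_j-Bx_j)$ satisfies*
$$\|x_n-P_Mx_0\|\leqslant\frac{3\,d_M(x_0)}{\sqrt{n+1}}.$$

(ii) *Let $\mathcal H$ be separable and infinite-dimensional, $n\geqslant8$, $\kappa\in(0,1)$ and $x_0:=-\sqrt{8n}\,e_0$. For every method with $n$ queries there is such a $B$, with $x_0\notin M$, for which the output $x$ satisfies, with probability at least $1-\kappa$,*
$$\|x-P_Mx_0\|\geqslant\frac{d_M(x_0)}{17\sqrt n}.$$

*Proof.* (i) Put $u:=P_Mx_0$ and $d_j:=d_M(x_j)$. By (1.2) and (4.1),

$$\langle x_0-u,x_j-Bx_j-u\rangle\leqslant d_0\,d_M(x_j-Bx_j)\leqslant d_0d_j.$$

Using (4.1) once more,

$$\begin{aligned}
(j+2)^2\|x_{j+1}-u\|^2&\leqslant d_0^2+2(j+1)d_0d_j+(j+1)^2\left(\|x_j-u\|^2-\tfrac18d_j^2\right)\\
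&\leqslant(j+1)^2\|x_j-u\|^2+9d_0^2.
\end{aligned}$$

Summation gives $(n+1)^2\|x_n-u\|^2\leqslant(9n+1)d_0^2$.

(ii) Use Proposition 3.4 with $k=1$. Here $r=b/2$, so $x_0=-e_0/r$. All constraints defining $M$ are active at $u=\sum_ib_ie_i$, and $s\sum_ib_i\leqslant1/r$. Therefore

$$x_0-u=-\sum_{i=1}^Nb_i(e_i+se_0)-\Big(\frac1r-s\sum_{i=1}^Nb_i\Big)e_0\in N_M(u).$$

So $u=P_Mx_0$, and $0<d_M(x_0)^2\leqslant8n+1\leqslant9n$. If $x$ satisfies (3.9), then

$$\|x-u\|\geqslant\sqrt n\,\frac b4=\frac1{4\sqrt2}\geqslant\frac{d_M(x_0)}{17\sqrt n}.\qquad\square$$

**Remark 4.5.** The nonlinearity of (3.6) is essential in Theorem 4.4(ii). If $B$ is affine, then its linear part has the same kernel as its adjoint, so $P_M\circ(\mathrm{Id}-B)=P_M$. By (4.1), the iterates of $\mathrm{Id}-B$ then converge linearly to $P_Mx_0$.
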